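# A Short Proof of the Oracle Inequality for Wavelet Shrinkage and of Its Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ coefficients observed in Gaussian white noise of known level, Donoho and Johnstone showed that soft thresholding comes within a factor $2\log n+1$ of the ideal keep-or-kill risk plus one noise variance. They identified the minimax soft threshold, and showed that no estimator improves the factor to first order as $n\to\infty$. We prove all three results from two elementary facts. The first describes the loss of soft thresholding when the noise is held fixed. The second locates the point at which two normal curves cross, and serves for both the upper and the lower bound. The lower bound comes from averaging the oracle inequality itself, and is explicit for every $n$. It needs no asymptotic formula for a Bayes risk and no control of the number of nonzero coefficients beyond its mean. The asymptotics of the minimax threshold then follow without further calculation.

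**Keywords:** Ideal risk; Minimax lower bound; Oracle inequality; Soft thresholding.

## 1 Introduction

Consider noisy samples of an unknown function,

$$y_i=f(i/n)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the $e_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is known. We identify $f$ with its vector of sample values and judge an estimate by $R(\hat f,f)=n^{-1}E\|\hat f-f\|^2$. An orthogonal wavelet transform $\mathcal W$ carries (1) to

$$w_i=\theta_i+\epsilon z_i,\qquad i=1,\dots,n, \tag{2}$$

with $w=\mathcal Wy$, $\theta=\mathcal Wf$, $\epsilon=\sigma$, and the $z_i$ independent $N(0,1)$.

### 1.1 Ideal Risk and Oracle Inequalities

Keeping $w_i$ as the estimate of $\theta_i$ costs $\epsilon^2$, and discarding it costs $\theta_i^2$. An oracle that always makes the cheaper choice has risk $\sum_i\min(\theta_i^2,\epsilon^2)$. An estimator $\hat\theta$ satisfies the *oracle inequality with factor $\Lambda$* if

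$$E\|\hat\theta-\theta\|^2\le\Lambda\Big\{\epsilon^2+\sum_{i=1}^n\min(\theta_i^2,\epsilon^2)\Big\}\qquad\text{for all }\theta\in\mathbb R^n. \tag{3}$$

The central result of Donoho and Johnstone (1994), hereafter DJ, is that the best possible factor is asymptotic to $2\log n$ and that soft thresholding attains it. This is the content of their Theorems 1–3, whose numbering we keep.

### 1.2 Where the Work Lies in Existing Proofs

The upper bound is usually obtained by differentiating the risk of soft thresholding, and that argument is already short. Most of the labour goes into the other two statements.

For the minimax threshold, DJ write the risk in closed form and solve an equation in the normal tail asymptotically.

For the lower bound, two routes are in use. The first, that of DJ, divides the loss by the braces in (3) and puts a sparse prior on $\theta$. The denominator is then random. One must show that it concentrates, bound the Bayes rule on the exceptional event, and supply the asymptotics of a scalar Bayes risk.

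The second route restricts $\theta$ to have at most $k$ nonzero entries, where $k\to\infty$ slowly, and invokes the theorem that the minimax risk there is asymptotic to $2k\epsilon^2\log(n/k)$. The difficulty then moves into that theorem, whose prior must respect the constraint. One either controls the number of nonzero entries again, or places one spike in each of $k$ blocks and analyses a posterior that couples the coordinates of a block.

### 1.3 A Shorter Route

Both complications can be avoided, because (3) holds for *all* $\theta$ and its right side is a *sum*. We average (3) over independent two-valued coordinates without dividing by anything. Only the expected number of nonzero coordinates enters. What remains is to minimize a quadratic in one variable on a half-line where one normal curve dominates another. On the complementary half-line the same comparison is reversed, and this gives the upper bound.

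The lower bound also forces the asymptotics of the minimax threshold, so that we never have to solve for it.

### 1.4 Contents

Section 2 states the results and proves the two lemmas on which they rest. Section 3 discusses variations and the relation to earlier work. Section 4 contains the remaining proofs. No result of DJ or of the other cited papers is assumed.

## 2 Mimicking the Oracle

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$u=(2\log n)^{1/2},\qquad \eta(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+ .$$

For $z\sim N(0,1)$ and $\lambda\ge0$, let $\rho(\lambda,\mu)=E\{\eta(\mu+z,\lambda)-\mu\}^2$. This is an even function of $\mu$.

### 2.1 Results for Normal Means

**Theorem 1.** *In model (2), for every $n\ge1$ and every $\theta$, the estimator $\hat\theta^u_i=\eta(w_i,u\epsilon)$ satisfies*

$$E\|\hat\theta^u-\theta\|^2\le\epsilon^2+\sum_{i=1}^n\min\{\theta_i^2,(2\log n+1)\epsilon^2\}. \tag{4}$$

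*In particular, it satisfies (3) with $\Lambda=2\log n+1$.*

To choose the best soft threshold, define

$$M_n(\lambda)=\sup_\mu\frac{\rho(\lambda,\mu)}{n^{-1}+\min(\mu^2,1)},\qquad \Lambda_n^*=\inf_{\lambda\ge0}M_n(\lambda).$$

**Theorem 2.** *Let $n\ge2$. The function $M_n$ has a unique minimizer $\lambda_n^*$, which is the unique nonnegative root of*

$$(n+1)\rho(\lambda,0)=1+\lambda^2. \tag{5}$$

*In model (2), the estimator $\hat\theta_i^*=\eta(w_i,\lambda_n^*\epsilon)$ satisfies (3) with $\Lambda=\Lambda_n^*$. Moreover $\lambda_n^*\le(2\log n)^{1/2}$ and $\Lambda_n^*\le2\log n+1$, and as $n\to\infty$,*

$$\lambda_n^*\sim(2\log n)^{1/2},\qquad \Lambda_n^*\sim2\log n .$$

The next theorem covers all measurable estimators, whether or not they act coordinatewise.

**Theorem 3.** *If an estimator in model (2) satisfies (3), then for every $a\in[0,u]$,*

$$\Lambda\ge\frac{(u-a)^2\,\Phi(a)}{(1+e^{-a^2/4}+n^{-1})^2}. \tag{6}$$

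*Consequently, as $n\to\infty$,*

$$\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\hat\theta-\theta\|^2}{\epsilon^2+\sum_i\min(\theta_i^2,\epsilon^2)}\sim2\log n. \tag{7}$$

### 2.2 Consequence for Wavelet Shrinkage

Let $\mathcal R_{n,\sigma}(SW,f)$ be the smallest risk attainable by reconstructing from a nonrandom subset of the coefficients $w_i$, the subset being chosen with knowledge of $f$. Put $\hat f^*=\mathcal W^T\hat\theta^*$.

Since $\mathcal W$ is orthogonal, it pairs estimators of $f$ with estimators of $\theta$ having the same squared error. In particular $\mathcal R_{n,\sigma}(SW,f)=n^{-1}\sum_i\min(\theta_i^2,\sigma^2)$. Dividing (3) by $n$ therefore turns Theorems 2 and 3 into the following statement.

**Corollary 1.** *In model (1), with $n\ge2$ and $\mathcal W$ orthogonal,*

$$R(\hat f^*,f)\le\Lambda_n^*\{\sigma^2/n+\mathcal R_{n,\sigma}(SW,f)\}\qquad\text{for all }f.$$

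*For each $\delta>0$ and all sufficiently large $n$, no estimator satisfies this inequality with $(2-\delta)\log n$ in place of $\Lambda_n^*$.*

### 2.3 Two Lemmas

The first lemma holds the noise fixed and lets the signal grow.

**Lemma 1.** *For $\lambda\ge0$ and all $\mu$,*

$$\rho(\lambda,\mu)\le\rho(\lambda,0)+\min(1,\lambda)\,\mu^2, \tag{8}$$

$$\rho(\lambda,\mu)\le1+\lambda^2=\lim_{t\to\infty}\rho(\lambda,t). \tag{9}$$

*Proof.* Take $\mu\ge0$ and fix $z$. The loss $L(t)=\{\eta(t+z,\lambda)-t\}^2$ is continuous in $t$. It equals $t^2$ on the interval $|t+z|\le\lambda$ and is constant on either side, the constant on the right being $(z-\lambda)^2$. Thus, for $\mu\geq 0$,

$$L(\mu)=L(0)+\int_0^\mu 2t\,1\{|t+z|\le\lambda\}\,dt\ \uparrow\ (z-\lambda)^2\qquad\text{as }\mu\uparrow\infty. \tag{10}$$

Now take expectations. Monotone convergence gives (9). Since $\phi\le1/2$, the indicator has expectation at most $\min(1,\lambda)$, which gives (8). ∎

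The second lemma says where two normal curves cross.

**Lemma 2.** *Let $0\le a\le u$ and $\mu=u-a$. Then*

$$n\phi(x)\ge e^{a^2/2}\phi(x-\mu)\qquad\text{for }x\le u,$$

*and the reverse inequality holds for $x\ge u$.*

*Proof.* The ratio $n\phi(x)/\phi(x-\mu)=ne^{\mu^2/2-\mu x}$ is nonincreasing in $x$. At $x=u$ it equals $\phi(0)/\phi(a)=e^{a^2/2}$, because $n\phi(u)=\phi(0)$. ∎

Theorem 1 uses this lemma to the right of $u$, with $a=0$. Theorem 3 uses it to the left of $u$, with $a$ large.

## 3 Discussion

### 3.1 Hard Thresholds

DJ also treat hard thresholding. Their result is not needed above, but it too has a short proof.

**Theorem 4.** *Suppose that $\ell_n\sim(2\log n)^{1/2}$ and $n\phi(\ell_n)=o(\ell_n)$. In model (2), for all sufficiently large $n$, the estimator $\hat\theta_i=w_i1\{|w_i|>\ell_n\epsilon\}$ satisfies (3) with $\Lambda=\ell_n^2+2\sim2\log n$.*

The hypotheses hold if $-c\log\log n\le\ell_n^2-2\log n\le o(\log n)$ for some $c<1$, which is the range treated in DJ's proof. The bound transfers to model (1) as in Section 2.2.

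### 3.2 Other Oracles and Other Noise

An oracle allowed to shrink each coordinate linearly has risk $\sum_i\theta_i^2\epsilon^2/(\theta_i^2+\epsilon^2)$. For $B\ge0$ we have $\min(\mu^2,B)\le(B+1)\mu^2/(1+\mu^2)$. Hence (4) gives the analogue of (3) for this oracle, with factor $2\log n+2$. Its risk is at most that of the keep-or-kill oracle, so (6) continues to apply.

Identity (10) involves no distribution. If the $z_i$ merely have mean zero and variance one, with arbitrary dependence, it shows that soft thresholding at $\lambda\epsilon$ has risk at most

$$\epsilon^2\sum_iE(|z_i|-\lambda)_+^2+\sum_i\min\{\theta_i^2,(1+\lambda^2)\epsilon^2\}.$$

For negative $\theta_i$, apply (10) to $-\theta_i$ and $-z_i$. Oracle inequalities for correlated and for non-Gaussian noise are studied by Johnstone and Silverman (1997) and by Averkamp and Houdré (2003), respectively.

### 3.3 Relation to Earlier Work

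*The upper bound.* The expectation of (10) is the integrated form of a formula for $\partial\rho/\partial\mu$ given in the appendix of DJ. That formula underlies the shortest proof of Theorem 1 known to us (Johnstone, 2019, Chapter 8). The bound (4) and the estimate $\rho(u,0)\le1/n$ are known; see that chapter, and compare Jiang and Zhang (2013, Lemma 1). The pointwise bound $L(\mu)\le(z-\lambda)^2$ is a scalar case of Lemma 4.2 of Oymak and Hassibi (2013). For Theorem 1 alone our saving is modest: the shape of the loss is read from the definition, and no risk integral is differentiated.

*The minimax threshold.* The reduction to the endpoints $\mu=0$ and $\mu=\infty$ is DJ's idea. The factor $\min(1,\lambda)$ in (8) makes it work for every $\lambda$ and $n$ at once, with no preliminary lower bound on the threshold and no separate treatment of small $n$. Theorem 3 then replaces the asymptotic solution of (5).

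*The lower bound.* Sparse priors with an atom a little below the threshold are used by DJ, and go back to Bickel (1983) and Donoho, Johnstone, Hoch and Stern (1992). The offset $a$ and the factor $\Phi(a)$ come from DJ's proof. Foster and George (1994) give a related lower bound for variable selection. Trading risk at zero against risk at a second point is also the idea of the constrained risk inequality of Brown and Low (1996).

The first route of Section 1.2 is still in use: Peng (2025), following DJ and Averkamp and Houdré (2003), takes it to obtain a finite-sample bound for a related risk ratio. For the sparse minimax theorem behind the second route, see Johnstone (2019).

Averaging a risk bound over a prior is a standard device. Our point is that applying it directly to (3), with the prior odds matched to Lemma 2, removes the concentration step, the block construction and the Bayes risk asymptotics together.

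## 4 Appendix: Proofs

By rescaling, we take $\epsilon=1$ throughout. Theorem 3 is proved before Theorem 2, which uses it.

### 4.1 Proof of Theorem 1

By Lemma 2 with $a=0$,

$$n\rho(u,0)=2\int_u^\infty(x-u)^2\,n\phi(x)\,dx\le2\int_u^\infty(x-u)^2\phi(x-u)\,dx=1. \tag{11}$$

Lemma 1 now gives $\rho(u,\theta_i)\le n^{-1}+\min(\theta_i^2,1+u^2)$. Summing over $i$ gives (4). ∎

### 4.2 Proof of Theorem 3

Put $\mu=u-a$ and $K=e^{a^2/4}$. Independently of each other and of the noise, let the $\theta_i$ equal $\mu$ with probability $p=K/(n+K)$, and $0$ otherwise. Averaging (3) gives

$$\sum_{i=1}^nE(\hat\theta_i-\theta_i)^2\le\Lambda(1+np). \tag{12}$$

Fix $i$ and condition on $(w_j)_{j\ne i}$, which is independent of $(\theta_i,w_i)$. Then $\hat\theta_i$ is a function $d=d(x)$ of $x=w_i$. Since $1-p=pn/K$, its conditional mean squared error is

$$
\begin{aligned}
p\int\Big\{\frac nK\phi(x)\,d^2+\phi(x-\mu)(d-\mu)^2\Big\}dx
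&\ge p\int_{-\infty}^u\{Kd^2+(d-\mu)^2\}\,\phi(x-\mu)\,dx\\
&\ge p\,\frac{\mu^2\,\Phi(a)}{1+K^{-1}}.
\end{aligned}
$$

The first inequality is Lemma 2. The second holds because the quadratic in braces has minimum $\mu^2/(1+K^{-1})$, attained at $d=\mu/(K+1)$.

Insert this bound in (12) and use $(np)^{-1}=K^{-1}+n^{-1}$ to obtain

$$\Lambda\ge\frac{\mu^2\,\Phi(a)}{(1+K^{-1})(1+K^{-1}+n^{-1})},$$

which implies (6). With $a=u^{1/2}$, the right side of (6) is asymptotic to $u^2=2\log n$. Together with Theorem 1, this proves (7). ∎

### 4.3 Proof of Theorem 2

We first show that, for every $\lambda\ge0$,

$$M_n(\lambda)=\max\Big\{n\rho(\lambda,0),\ \frac{n}{n+1}(1+\lambda^2)\Big\}. \tag{13}$$

Call the right side $m$. Its two entries are the values, at $\mu=0$ and as $\mu\to\infty$, of the ratio defining $M_n$. So $M_n(\lambda)\ge m$. Conversely, for $|\mu|\ge1$, (9) gives $\rho(\lambda,\mu)\le m(n^{-1}+1)$. For $|\mu|\le1$, (8) gives $\rho(\lambda,\mu)\le m(n^{-1}+\mu^2)$, since $\lambda\le(1+\lambda^2)/2\le m$. This proves (13).

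The first entry in (13) is $nE(|z|-\lambda)_+^2$, which decreases continuously and strictly from $n$. The second increases continuously and strictly from $n/(n+1)$ to infinity. They cross exactly once, at the root of (5), and this root is the unique minimizer $\lambda_n^*$. Summing $\rho(\lambda_n^*,\theta_i)\le\Lambda_n^*\{n^{-1}+\min(\theta_i^2,1)\}$ over $i$ gives (3).

By (11), $(n+1)\rho(u,0)\le1+n^{-1}\le1+u^2$ when $n\ge2$. The crossing therefore occurs at or before $u$, that is, $\lambda_n^*\le u$. Theorem 3 now yields

$$\{1-o(1)\}\,u^2\le\Lambda_n^*=\frac n{n+1}\{1+(\lambda_n^*)^2\}\le1+(\lambda_n^*)^2\le1+u^2,$$

and all the remaining assertions follow. ∎

### 4.4 Proof of Theorem 4

Write $\ell=\ell_n$, take $n$ large enough that $\ell\ge2$, and by symmetry let $\mu\ge0$. The loss in a coordinate with mean $\mu$ is $z^2$ if $|\mu+z|>\ell$. Otherwise it is $\mu^2$, and in that case $\mu\le\ell-z$. The risk is thus at most $1+\min(\mu^2,1+\ell^2)$. For $\mu\ge1/\ell$, this is at most $(\ell^2+2)\min(\mu^2,1)$.

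For $\mu<1/\ell$, put $s=\ell-1/\ell$. The risk is at most $\mu^2+E[z^21\{|z|>s\}]$. Using $1-\Phi(s)\le\phi(s)/s$ and $\phi(s)\le e\,\phi(\ell)$, we find

$$E[z^21\{|z|>s\}]=2\{s\phi(s)+1-\Phi(s)\}=O\{\ell\phi(\ell)\}=o(\ell^2/n).$$

For large $n$, the risk is therefore at most $(\ell^2+2)\{n^{-1}+\min(\mu^2,1)\}$ for all $\mu$. Summing over coordinates completes the proof. ∎
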